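\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{coro}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Weyl--Heisenberg ensembles in large balls: the lowest Landau level minimizes entanglement and charge fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every window $g\in L^2(\R^m)$ of norm one defines a Weyl--Heisenberg ensemble, a determinantal point process of intensity one in $\R^{2m}$ that describes free fermions. The Gaussian window gives the Ginibre ensemble, that is, the filled lowest Landau level. We prove that, in every sufficiently large ball, the Gaussian minimizes the entanglement entropy among all windows. It is the only minimizer up to time-frequency shifts and phases, and a quadratic stability estimate holds. The same is true for each R\'enyi entropy of order $1\le\alpha<\infty$ and for each exponential moment of the number of points. The threshold radius depends on the dimension and on the quantity considered, but not on the window. To leading order in the radius, the minimality extends to all orders $0<\alpha\le\infty$ and to a majorization of the whole spectrum. The proofs rest on a new sharp uncertainty principle for the directional fluctuations of these ensembles.
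\end{abstract}

\noindent{\it Keywords\/}: Weyl--Heisenberg ensemble, hyperuniformity, entanglement entropy, Landau levels, uncertainty principle.

\section{Introduction}

In the most strongly hyperuniform point processes of $\R^d$, the variance of the number of points in a ball of radius $R$ grows like $R^{d-1}$. Such systems share the same exponent, so they are ranked by the coefficient in front of it \cite{TS}. When the points are the positions of free fermions, the variance is one of many quantities that obey such an area law. The others include the generating function of the number of particles, and the entanglement entropy between the ball and its exterior.

Abreu, Pereira, Romero and Torquato \cite{APRT} introduced a large family of such systems, the \emph{Weyl--Heisenberg (WH) ensembles}. These live in $\R^d$, $d=2m$, and are indexed by a window $g\in L^2(\R^m)$. In the plane, the Gaussian $g_0$ gives the Ginibre ensemble, the Hermite functions give the higher Landau levels, and a general window gives a filled band in which the levels are mixed. It was shown in \cite{APRT} that the variance has order $R^{d-1}$ for every well-localized window. It was also stressed there that most of these ensembles are anisotropic. Indeed, by squeezing the window one can make the fluctuations across any given hyperplane as small as one likes. This raises the question of which WH ensemble is the most ordered. Can anisotropy, or a mixing of Landau levels, improve on the lowest level?

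For the variance in a ball, the answer is no. This follows from a recent theorem of Gr\"ochenig and Nicola \cite{GN} on the ambiguity function, which builds on an inequality of Lieb and Ostrover \cite{LO}. The variance, however, involves only the pair correlation, whereas the entropy and the law of the number of points depend on the entire spectrum of a concentration operator. For these quantities, area laws are known in the Landau levels \cite{RS,CE,LSS,FL}. For general windows there are a comparison between entropy and variance up to constants \cite{Ab} and a two-term Szeg\H{o} formula \cite{Ol}. None of these identifies the best window. The sharp spectral inequalities known to us concern two other problems. One fixes the Gaussian window and varies the domain \cite{NT,Ab2}. The other varies the window but replaces the ball by a Gaussian weight \cite{MGH,DTG}.

In this paper we determine the best window for large balls. Let $S(g,R)$ be the von Neumann entanglement entropy of the ball of radius $R$. We show that there are $c,R_0>0$, depending only on the dimension, such that
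\begin{equation}\label{eq_intro}
S(g,R)\ \ge\ S(g_0,R)+c\,\delta(g)^2R^{d-1}\qquad\text{for all }R\ge R_0\text{ and all }\norm{g}_{L^2}=1 .
\end{equation}
Here $\delta(g)$ is the distance from $g$ to the multiples of time-frequency shifts of $g_0$. No decay or smoothness is required of $g$. With other constants, \eqref{eq_intro} holds for each R\'enyi entropy of order $1\le\alpha<\infty$ and for the logarithm of each exponential moment of the number of points. The remaining R\'enyi entropies, and the partial sums of eigenvalues, are treated up to an error $o(R^{d-1})$ that is uniform in $g$. We do not treat small radii.

The main new tool concerns the directional fluctuations that \cite{APRT} proposed to study. The fluctuations across a hyperplane with normal $\nu$ are encoded by a concave function $L_\nu$ on $[0,1]$. We prove that the average $L_g$ of these functions over all directions, when it is finite, satisfies
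\[
-L_g''\ \ge\ 1/L_g .
\]
For the Gaussian window this is an equality, and $L_g$ is the Gaussian isoperimetric function. To obtain the inequality, we regard a rotation of $\nu$ and the time of an Ornstein--Uhlenbeck flow as the two parts of one complex variable. In this variable $L_\nu$ turns out to be subharmonic.

Section \ref{sec_wh} recalls WH ensembles and their area laws. The uncertainty principle is proved in Section \ref{sec_up}. Section \ref{sec_main} contains the main results, Theorems \ref{th_leading} and \ref{th_main}. In Section \ref{sec_app} we apply them to charge fluctuations and eigenvalue sums, and discuss higher Landau levels and other domains. Section \ref{sec_con} concludes.

\section{Weyl--Heisenberg ensembles and their area laws}\label{sec_wh}

\subsection{Windows and concentration operators}

Let $d=2m$ and identify $z=(x,\xi)\in\R^d$ with $x+i\xi\in\C^m$. A \emph{window} is a function $g\in L^2(\R^m)$ of norm one. We write
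\[
\pi(z)g(t)=e^{2\pi i\xi\cdot t}g(t-x),\qquad V_gu(z)=\ip{u}{\pi(z)g},
\]
and refer to \cite{Fo} for the standard facts used in this section. The orthogonality relations state that $V_g^*V_{g'}=\ip{g}{g'}\,\mathrm{Id}$. Hence $V_gV_g^*$ is an orthogonal projection on $L^2(\R^d)$, with kernel $\ip{\pi(w)g}{\pi(z)g}$. The WH ensemble $\mathcal X_g$ is the determinantal process with this kernel. The decay condition of \cite{APRT} is not needed for its existence, and we do not impose it.

Let $D_R$ be the ball of radius $R$ centred at the origin, and put
\[
T_{g,g'}=V_g^*1_{D_R}V_{g'},\qquad T_g=T_{g,g}.
\]
The operator $T_{g,g'}$ is linear in $g$ and antilinear in $g'$. Its norm is at most $\norm g\norm{g'}$, and its trace norm is at most $|D_R|\norm g\norm{g'}$. For a window, $0\le T_g\le1$ and $\tr T_g=|D_R|$. The spectrum of $T_g$ does not change under a time-frequency shift of $g$. We denote the Hilbert--Schmidt norm by $\norm\cdot_2$.

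\subsection{Entanglement entropy and number statistics}

For a continuous $f\ge0$ on $[0,1]$ with $f(0)=f(1)=0$, let
\[
S_f(g,R)=\tr f(T_g)\in[0,\infty].
\]
The R\'enyi entanglement entropy of $D_R$, in the free-fermion state with one-particle density matrix $V_gV_g^*$, is $S_f$ with $f=s_\alpha$ (see \cite{LSS}). Here
\[
s_\alpha(x)=\frac{\log\big(x^\alpha+(1-x)^\alpha\big)}{1-\alpha},\qquad s_1(x)=-x\log x-(1-x)\log(1-x),
\]
and $s_\infty(x)=-\log\max(x,1-x)$. The case $\alpha=1$ is the von Neumann entropy.

The number of points $\mathcal X_g(D_R)$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $T_g$ \cite{HKPV}. Therefore, for $\beta\in\R$,
\begin{equation}\label{eq_cgf}
\log\E\, e^{\beta(\mathcal X_g(D_R)-|D_R|)}=S_{\ell_\beta}(g,R),\qquad \ell_\beta(x)=\log\big(1+(e^\beta-1)x\big)-\beta x .
\end{equation}
The number variance is
\begin{equation}\label{eq_var}
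\sigma^2(g,R)=\tr(T_g-T_g^2)=\int_{\R^d}|V_gg(z)|^2\,|D_R\setminus(D_R+z)|\,dz .
\end{equation}

\subsection{Rotations and the Ginibre ensemble}

Let $g_0(t)=2^{m/4}e^{-\pi|t|^2}$ and $T_0=T_{g_0}$. The distance from a window to the Gaussians is measured by
\[
\delta(g)^2=1-\max_{z}|\ip{g}{\pi(z)g_0}|^2 .
\]
Let $H_n$ be the span of the Hermite functions of total degree $n$. Each unitary map $U$ of $\C^m$ is implemented by a unitary operator on $L^2(\R^m)$ that conjugates $\pi(z)$ into $\pi(Uz)$, up to a phase. This operator fixes $g_0$ and preserves the Schwartz class and every $H_n$. For $U=e^{i\theta}$ it acts on $H_n$ as $e^{in\theta}$. Since $D_R$ is invariant, it follows that
\begin{equation}\label{eq_degree}
T_{v,v'}H_j\subseteq H_{j+n-n'}\qquad(v\in H_n,\ v'\in H_{n'}).
\end{equation}

The transform $V_{g_0}$ maps the Hermite functions to normalized monomials in $\bar z$, multiplied by $e^{-\pi ix\cdot\xi-\pi|z|^2/2}$. Hence $T_0$ acts on $H_n$ as the scalar
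\begin{equation}\label{eq_eig}
\Prob(\mathsf r_n\le R)=\Prob\big(\mathrm{Poisson}(\pi R^2)\ge n+m\big),
\end{equation}
where $\mathsf r_n$ has density proportional to $r^{2n+d-1}e^{-\pi r^2}$ on $(0,\infty)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Suppose that
\begin{equation}\label{eq_holder}
0\le f(x)\le C\big(x(1-x)\big)^\gamma\qquad\text{for some }C,\gamma>0 .
\end{equation}
Write $n=\pi R^2+y\sqrt\pi R$ and recall that $\dim H_n=\binom{n+m-1}{m-1}$. The central limit theorem, with Bernstein's inequality for domination, gives
\begin{equation}\label{eq_ginibre}
\lim_{R\to\infty}R^{1-d}S_f(g_0,R)=\kappa\int_\R f(\Phi(y))\,dy,\qquad \kappa=\frac{\pi^{m-1/2}}{(m-1)!}=\frac{|\partial D_1|}{2\sqrt\pi}.
\end{equation}

\subsection{The directional formula for the area law}

For a unit vector $\nu=(\nu',\nu'')\in\R^d$, consider the self-adjoint operator
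\[
X_\nu=2\sqrt\pi\Big(\nu'\cdot t+\frac1{2\pi i}\,\nu''\cdot\nabla\Big).
\]
Given a window $g$, we also regard $X_\nu$ as a random variable, with tail function
\[
F_\nu(x)=\Prob(X_\nu>x)=\ip{1_{(x,\infty)}(X_\nu)g}{g}.
\]
Up to scale, its law is the marginal of the Wigner distribution of $g$ in the direction $\nu$. This law is weakly continuous in $\nu$, and it is standard normal when $g=g_0$. With $d\nu$ the uniform probability measure on the unit sphere, set
\[
\Gamma_f(g)=\int\!\!\int_\R f(F_\nu(x))\,dx\,d\nu .
\]
The limit in \eqref{eq_ginibre} is then $\kappa\Gamma_f(g_0)$. We will use the following theorem, stated in our normalization.

\begin{theorem}[Oldfield {\cite[Theorem 2.4 and Section 2.4]{Ol}}]\label{th_old}
Let $g$ be a Schwartz window, and let $f$ be smooth on $[0,1]$ with $f(0)=f(1)=0$. Then $R^{1-d}\tr f(T_g)\to\kappa\,\Gamma_f(g)$ as $R\to\infty$.
\end{theorem}

\section{An uncertainty principle for directional fluctuations}\label{sec_up}

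\subsection{The fluctuation profile}

Let $X$ be an integrable random variable with tail function $F$. Its \emph{profile} is
\[
L(p)=\inf_{c\in\R}\big\{\E(X-c)_++pc\big\}=\int_0^pF^{-1},\qquad 0\le p\le1 .
\]
This function is continuous and concave, with $L(0)=0$ and $L(1)=\E X$. It changes by at most $\E|X-X'|$ when $X$ is replaced by $X'$. On $(0,1)$, the measure $-L''$ is the image of Lebesgue measure under $F$. The profile of a standard normal variable $Z$ is $I=\varphi\circ\Phi^{-1}$, and $-I''=1/I$.

Assume that the window $g$ satisfies
\[
\mathfrak q(g):=\int\norm{|X_\nu|^{1/2}g}^2\,d\nu=\int\E|X_\nu|\,d\nu<\infty .
\]
Let $L_\nu$ be the profile of $X_\nu$, and let $L_g=\int L_\nu\,d\nu$. Since $X_{-\nu}=-X_\nu$, we have $L_g(0)=L_g(1)=0$. By the description of $-L''$,
\begin{equation}\label{eq_gamma}
\Gamma_f(g)=\int_{(0,1)}f\,d(-L_g'') .
\end{equation}
For $\tau\ge0$, and with $Z$ independent of $X_\nu$, let $L_\nu(\tau,\cdot)$ be the profile of
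\[
X_\nu^\tau=e^{-\tau}X_\nu+\sqrt{1-e^{-2\tau}}\,Z .
\]
We write $L_g(\tau,\cdot)$ for its average over $\nu$.

\subsection{Subharmonicity}

\begin{lemma}\label{lem_sub}
Let $g$ be a Schwartz window, $\nu$ a unit vector and $0<p<1$. Then the function $(\tau,\theta)\mapsto L_{e^{i\theta}\nu}(\tau,p)$ is smooth and subharmonic on $(0,\infty)\times\R$.
\end{lemma}

\begin{proof}
After a unitary rotation we may assume that $\nu$ is the first coordinate vector. In the variable $x=2\sqrt\pi\,t_1$ we then have $X:=X_\nu=x$ and $Y:=X_{i\nu}=-2i\partial_x$. Put
\[
N=\tfrac14(X^2+Y^2),\qquad A=X+iY=x+2\partial_x,\qquad g_\theta=e^{-i\theta N}g .
\]
The curve $\theta\mapsto g_\theta$ is smooth in the Schwartz class. Since $i[N,X]=Y$ and $i[N,Y]=-X$, the law of $X_{e^{i\theta}\nu}$ for the window $g$ is the law of $X$ for the window $g_\theta$. Thus
\[
\Psi(\tau,\theta,c):=\E\big(X^\tau_{e^{i\theta}\nu}-c\big)_+=\ip{u\,g_\theta}{g_\theta},\qquad u(x)=\E\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,Z-c\big)_+ .
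\]
The function $u$ is smooth in $(\tau,c,x)$, its derivatives grow at most polynomially in $x$, and $k:=u''$ is strictly positive. Moreover,
\[
\partial_cu=-e^\tau u',\qquad \partial_\tau u=\mathcal Lu,\qquad\text{where }\mathcal L=\partial_x^2-x\partial_x .
\]

Differentiation of $\ip{u\,g_\theta}{g_\theta}$ in $\theta$ replaces $u$ by $i[N,u]$. Using $[Y,u]=-2iu'$, we find
\begin{align*}
i[N,u]&=\tfrac12(Yu'+u'Y),\\
i\big[N,i[N,u]\big]&=-xu'+YkY-k'',\\
\mathcal L^2u&=xu'+x^2k-2(xk)'+k'' .
\end{align*}
The last two lines add up to $YkY+x^2k-2(xk)'=A^*kA$.

Next, the $\tau$-derivative of $\partial_cu$ is $\mathcal L(-e^\tau u')=e^\tau(xk-k')$. The $\theta$-derivative replaces $\partial_cu$ by $-\frac12e^\tau(Yk+kY)$. Since $xk-k'+\frac i2(Yk+kY)=kA$, we arrive at
\begin{gather*}
\Psi_{\tau\tau}+\Psi_{\theta\theta}=\ip{kAg_\theta}{Ag_\theta},\qquad
\Psi_{c\tau}-i\Psi_{c\theta}=e^\tau\ip{kAg_\theta}{g_\theta},\\
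\Psi_{cc}=e^{2\tau}\ip{kg_\theta}{g_\theta}>0 .
\end{gather*}

As $c$ runs over $\R$, the derivative $\Psi_c$ increases from $-1$ to $0$. Hence $L=\min_c(\Psi+pc)$ is attained at a unique point, which is smooth in $(\tau,\theta)$. Implicit differentiation gives, at that point,
\[
L_{\tau\tau}+L_{\theta\theta}=\Psi_{\tau\tau}+\Psi_{\theta\theta}-\frac{\Psi_{c\tau}^2+\Psi_{c\theta}^2}{\Psi_{cc}}
=\ip{kAg_\theta}{Ag_\theta}-\frac{|\ip{kAg_\theta}{g_\theta}|^2}{\ip{kg_\theta}{g_\theta}} .
\]
This is nonnegative by the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
The flow $X_\nu\mapsto X_\nu^\tau$ is the action on marginals of the quantum attenuator semigroup, a standard tool for Gaussian channels \cite{MGH,DTG}. The last step of the proof is the computation behind Kiselman's minimum principle \cite{Ki}.
\end{remark}

\subsection{The uncertainty principle}

\begin{theorem}\label{th_up}
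Let $g$ be a window with $\mathfrak q(g)<\infty$. Then, on $(0,1)$,
\[
L_g\ge I\qquad\text{and}\qquad -L_g''\ge\frac1{L_g}\quad\text{as measures}.
\]
If $L_g(p)=I(p)$ for one $p\in(0,1)$, then $\delta(g)=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: monotonicity in $\tau$.} Since $\mathfrak q(g)<\infty$, the function $L_g(\tau,\cdot)$ converges uniformly to $L_g$ as $\tau\to0$, and to $I$ as $\tau\to\infty$. Let $g$ be Schwartz. We average Lemma \ref{lem_sub} over $\theta$ and then over $\nu$, and find that $L_g(\tau,p)$ is convex in $\tau$. As it has a finite limit at infinity, it is nonincreasing in $\tau$.

For general $g$, note that the quadratic form $\mathfrak q$ is closed, by Fatou's lemma, and invariant under the rotations $e^{i\theta}$. Its operator therefore commutes with the projections onto the spaces $H_n$. So the normalized partial sums $g_j$ of the Hermite expansion of $g$ satisfy $\mathfrak q(g-g_j)\to0$. For a real $1$-Lipschitz function $u$, subtracting $u(0)$ gives
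\[
\big|\ip{u(X_\nu)g}{g}-\ip{u(X_\nu)g_j}{g_j}\big|\le\norm{|X_\nu|^{1/2}(g-g_j)}\,\norm{|X_\nu|^{1/2}(g+g_j)} .
\]
Hence $L_{g_j}(\tau,p)\to L_g(\tau,p)$, and $L_g(\tau,p)$ is again nonincreasing in $\tau$. In particular,
\begin{equation}\label{eq_sandwich}
L_g(p)\ge L_g(\tau,p)\ge I(p).
\end{equation}

\emph{Step 2: the differential inequality.} Fix $\tau>0$. The variable $X_\nu^\tau$ has a smooth positive density, bounded uniformly in $\nu$. Let $J_\nu=J_\nu(\tau,p)$ be the value of this density at the point $c$ where $\Prob(X_\nu^\tau>c)=p$. Then $\partial_p^2L_\nu=-1/J_\nu$.

The operator $\mathcal L$ maps $(x-c)_+$ to the Dirac mass at $c$ minus $x1_{x>c}$. Since $L_\nu(\tau,p)=\E[X_\nu^\tau;X_\nu^\tau>c]$, differentiation of the minimum gives $\partial_\tau L_\nu=J_\nu-L_\nu$. By Step 1, $\int J_\nu\,d\nu\le L_g(\tau,p)$. Jensen's inequality now yields
\begin{equation}\label{eq_jensen}
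-\partial_p^2L_g(\tau,p)=\int\frac{d\nu}{J_\nu}\ \ge\ \Big(\int J_\nu\,d\nu\Big)^{-1}\ \ge\ \frac1{L_g(\tau,p)} .
\end{equation}
Letting $\tau\to0$ in the sense of distributions, we obtain $-L_g''\ge1/L_g$.

\emph{Step 3: equality.} The function $\Delta=L_g-I\ge0$ satisfies $\Delta''\le1/I-1/L_g\le\Delta/I^2$. Suppose that $\Delta(p)=0$. For small $s$, the function $G(s)=\Delta(p+s)+\Delta(p-s)$ then obeys $G(s)\le C\int_0^sG$, and so it vanishes by Gronwall's lemma. The zero set of $\Delta$ is thus open and closed in $(0,1)$, and $\Delta\equiv0$.

By \eqref{eq_sandwich}, $L_g(\tau,\cdot)=I$. Equality then holds throughout \eqref{eq_jensen}, so $J_\nu(\tau,p)=I(p)$ for almost all $(\nu,p)$. This means that $X_\nu^\tau$ is normal with variance one for almost every $\nu$. Taking characteristic functions, we see that the same is true of $X_\nu$, and by continuity it is true for every $\nu$. Thus $g$ gives equality in Heisenberg's inequality in each coordinate, with the same variances as $g_0$. It follows that $\delta(g)=0$.
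\end{proof}

\subsection{The smallest area-law coefficient}

The bound $L_g\ge I$ suffices for concave functions $f$. The R\'enyi functions of order $\alpha>2$ are not concave, and for them we need the differential inequality.

\begin{definition}
A continuous function $f$ satisfying \eqref{eq_holder} is \emph{admissible} if $f=f_0+w$, where $f_0,w\ge0$ are continuous, $f_0$ is concave, and
\[
\mu_f:=-f_0''-w/I^2
\]
is a nonzero positive measure on $(0,1)$. When $f$ is concave we always take $w=0$.
\end{definition}

Since $f_0$ is concave and not identically zero, an admissible function satisfies
\begin{equation}\label{eq_lower}
f(x)\ge c\min(x,1-x)\qquad\text{for some }c>0 .
\end{equation}

\begin{lemma}\label{lem_renyi}
The functions $\ell_\beta$, $\beta\ne0$, and $s_\alpha$, $0<\alpha\le\infty$, are admissible.
\end{lemma}

\begin{proof}
The functions $\ell_\beta$ are concave, and so are the $s_\alpha$ with $\alpha\le2$ \cite{BR}. Let $\alpha>2$. Then $s_\alpha$ is a positive multiple of $f(x)=-\log\norm{(x,1-x)}_{\ell^\alpha}$. Put $y=x(1-x)\in[0,\frac14]$. Comparison with the $\ell^2$ and $\ell^\infty$ norms gives
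\[
y+y^2\le-\tfrac12\log(1-2y)\le f\le-\log\frac{1+\sqrt{1-4y}}2=\sum_{n\ge1}\binom{2n}n\frac{y^n}{2n} .
\]
Take $f_0=y+\frac34y^2$, so that $-f_0''=\frac12+9y$ and $w=f-f_0\ge0$. The series bounds $w/y^2$ by a convex function of $y$. This function equals $\frac34$ at $y=0$, and $16\log2-\frac{19}4<6.4$ at $y=\frac14$.

The planar Gaussian measure of a centred square exceeds that of its inscribed disc, so $4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}$. Equivalently, $I^2\ge\frac8\pi y^2$. Hence $-f_0''I^2/y^2\ge\frac8\pi(\frac12+9y)$. This affine function equals $\frac4\pi>\frac34$ at $y=0$, and $\frac{22}\pi>6.4$ at $y=\frac14$. Therefore $w<-f_0''I^2$ on $(0,1)$.
\end{proof}

\begin{theorem}\label{th_coef}
Let $f$ be admissible and let $g$ be any window. Then $\Gamma_f(g)\ge\Gamma_f(g_0)$, with equality if and only if $\delta(g)=0$. If $\mathfrak q(g)<\infty$, then
\begin{equation}\label{eq_coef}
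\Gamma_f(g)\ge\Gamma_f(g_0)+\int(L_g-I)\,d\mu_f .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\mathfrak q(g)<\infty$. Both $f_0$ and $L_g$ are concave and vanish at $0$ and $1$. The Green function of $[0,1]$ is symmetric, so $\int f_0\,d(-L_g'')=\int L_g\,d(-f_0'')$. By \eqref{eq_gamma} and Theorem \ref{th_up},
\begin{align*}
\Gamma_f(g)&\ge\int L_g\,d(-f_0'')+\int_0^1\frac w{L_g}\\
&=\int I\,d(-f_0'')+\int(L_g-I)\,d\mu_f+\int_0^1w\Big(\frac{L_g-I}{I^2}+\frac1{L_g}\Big).
\end{align*}
The last bracket is at least $1/I$, and $\Gamma_f(g_0)=\int I\,d(-f_0'')+\int_0^1w/I$ is finite. This proves \eqref{eq_coef}. If $\delta(g)>0$, then $L_g>I$ on $(0,1)$, and so $\Gamma_f(g)>\Gamma_f(g_0)$. If $\delta(g)=0$, each $F_\nu$ is a translate of $1-\Phi$, and equality holds.

Suppose now that $\mathfrak q(g)=\infty$. The laws of the $X_\nu$ form a tight family, so their medians $m_\nu$ are bounded. By \eqref{eq_lower}, $\Gamma_f(g)\ge c\int\E|X_\nu-m_\nu|\,d\nu=\infty$.
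\end{proof}

\section{Optimality of the Gaussian window in large balls}\label{sec_main}

Theorems \ref{th_old} and \ref{th_coef} compare a fixed Schwartz window with $g_0$. We now let the window be arbitrary and depend on $R$. The general scheme, a compactness argument followed by a second variation, is that of Bianchi and Egnell \cite{BE}.

\subsection{The minimum to leading order}

\begin{lemma}\label{lem_comp}
Let $R_j\to\infty$ and let $g_j$ be windows with $\sigma^2(g_j,R_j)\le CR_j^{d-1}$. Then there are points $z_j$ such that $\{\pi(z_j)g_j\}$ is relatively compact in $L^2$. If each $g_j$ is even or odd, one can take $z_j=0$.
\end{lemma}

\begin{proof}
We have $|D_R\setminus(D_R+z)|\ge cR^{d-1}\min(|z|,R)$. By \eqref{eq_var}, the probability densities $|V_{g_j}g_j|^2$ are therefore tight. By Plancherel's theorem, their marginals in $x$ and in $\xi$ are the autocorrelations of $|g_j|^2$ and of $|\hat g_j|^2$.

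Choose $z_j$ so that, after the shift, zero is a median of every coordinate under both of these densities. For even or odd windows, $z_j=0$ will do. If $W$ has median zero and $W'$ is an independent copy, then $\Prob(|W|\ge K)\le2\Prob(|W-W'|\ge K)$. Hence the shifted windows are tight in both time and frequency, and the Kolmogorov--Riesz criterion applies.
\end{proof}

\begin{lemma}\label{lem_lsc}
Let $f\ge0$ be continuous with $f(0)=f(1)=0$. If $R_j\to\infty$ and the windows $g_j$ converge to $g$ in $L^2$, then $\liminf_jR_j^{1-d}S_f(g_j,R_j)\ge\kappa\,\Gamma_f(g)$.
\end{lemma}

\begin{proof}
Extend $f$ by zero and let $f^\eta(x)=\min_{|y-x|\le\eta}f(y)$. Choose a Schwartz window $g'$ with $\norm{g-g'}<\eta/2$. For large $j$ we have $\norm{T_{g_j}-T_{g'}}\le\eta$. By the min-max principle, the ordered eigenvalues of the two operators differ by at most $\eta$. Hence $S_f(g_j,R_j)\ge S_{f^\eta}(g',R_j)$.

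Theorem \ref{th_old}, applied to smooth nonnegative minorants of $f^\eta$, shows that the lower limit is at least $\kappa\Gamma_{f^\eta}(g')$. The tail functions $F_\nu$ of $g$ and $g'$ also differ by at most $\eta$, so $\Gamma_{f^\eta}(g')\ge\Gamma_{f^{2\eta}}(g)$. We let $\eta\downarrow0$ and use monotone convergence.
\end{proof}

\begin{theorem}\label{th_leading}
Let $f$ be admissible, for instance $f=s_\alpha$ with $0<\alpha\le\infty$. Then
\[
\lim_{R\to\infty}R^{1-d}\inf_{\norm g=1}S_f(g,R)=\lim_{R\to\infty}R^{1-d}S_f(g_0,R)=\kappa\int_\R f(\Phi(y))\,dy .
\]
Moreover, for each $\eps_0>0$ there are $c,R_0>0$ such that $S_f(g,R)\ge S_f(g_0,R)+cR^{d-1}$ whenever $R\ge R_0$ and $\delta(g)\ge\eps_0$.
\end{theorem}

\begin{proof}
Suppose that $R_j\to\infty$ and $R_j^{1-d}S_f(g_j,R_j)\to\Lambda\le\kappa\Gamma_f(g_0)$. By \eqref{eq_lower} and Lemma \ref{lem_comp}, a subsequence of $g_j$ converges, after shifts, to a window $g$. Lemma \ref{lem_lsc} gives $\kappa\Gamma_f(g)\le\Lambda$. By Theorem \ref{th_coef}, $\Lambda=\kappa\Gamma_f(g_0)$ and $\delta(g)=0$. So $\delta(g_j)\to0$ along the subsequence. Together with \eqref{eq_ginibre}, this proves both assertions.
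\end{proof}

\subsection{Windows close to the Gaussian}

Let $\eps=\delta(g)>0$. After a shift and a change of phase, the maximum defining $\delta(g)$ is attained at $z=0$, and $\ip g{g_0}>0$. The vanishing of the gradient at this maximum says that $g\perp H_1$. Thus we may assume that
\begin{equation}\label{eq_decomp}
g=a\,g_0+\eps v,\qquad a=\sqrt{1-\eps^2},\qquad\norm v=1,\qquad v\perp H_0\oplus H_1 .
\end{equation}

Let $\psi_k$ be the orthonormal Hermite functions on $\R$, scaled so that $\psi_0^2=\varphi$. Put $E_k(c)=\int(x-c)_+\psi_k(x)^2\,dx$. The relations
\[
\psi_k'=\sqrt k\,\psi_{k-1}-\tfrac x2\psi_k=\tfrac x2\psi_k-\sqrt{k+1}\,\psi_{k+1}
\]
give $\big(\sum_{j<k}\psi_j^2\big)'=-\sqrt k\,\psi_k\psi_{k-1}$ and $(\psi_k\psi_{k-1})'=\sqrt k\,(\psi_{k-1}^2-\psi_k^2)$. Integrating twice from $+\infty$, we obtain
\begin{equation}\label{eq_Ek}
E_k-E_{k-1}=\frac1k\sum_{j<k}\psi_j^2\qquad(k\ge1).
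\end{equation}

\begin{lemma}\label{lem_second}
Fix a unit vector $v\in H_n$, $n\ge2$, and let $g$ be as in \eqref{eq_decomp}. Then, for $0<p<1$,
\[
\lim_{\eps\to0}\eps^{-2}\big(L_g(p)-I(p)\big)\ge I(p)/m .
\]
\end{lemma}

\begin{proof}
Fix $\nu$ and use the coordinates of Lemma \ref{lem_sub}. Then $g_0=\psi_0\otimes e$ and $v=\sum_{k\le n}\psi_k\otimes v^{(k)}$, where $v^{(k)}$ has degree $n-k$ in the remaining variables. The $v^{(k)}$ are mutually orthogonal, and $v^{(n)}=\zeta e$ with $\zeta\in\C$. So $X_\nu$ has density
\[
\psi_0^2+2a\eps\,(\re\zeta)\,\psi_0\psi_n+\eps^2\sum_k\norm{v^{(k)}}^2(\psi_k^2-\psi_0^2).
\]

Let $M(c)=\int(x-c)_+\psi_0\psi_n\,dx$, so that $M'=-\psi_0\psi_{n-1}/\sqrt n$. For $\eps=0$, the minimum defining $L_\nu(p)$ is attained at $c=-\Phi^{-1}(p)$, where $E_0''(c)=\psi_0(c)^2=I(p)$. We expand this nondegenerate minimum. Uniformly in $\nu$, and with all functions evaluated at $c$,
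\[
L_\nu(p)=I(p)+2\eps(\re\zeta)M+\eps^2\Big[\sum_k\norm{v^{(k)}}^2(E_k-E_0)-\frac2n(\re\zeta)^2\psi_{n-1}^2\Big]+O(\eps^3).
\]

Replacing $\nu$ by $e^{i\theta}\nu$ multiplies $v$ by $e^{-in\theta}$. Averaging over $\theta$ therefore removes the linear term and turns $2(\re\zeta)^2$ into $\norm{v^{(n)}}^2$. By \eqref{eq_Ek}, $E_k-E_0\ge\psi_0^2$ for $k\ge1$. As $n\ge2$, we also have $E_n-E_0-\psi_{n-1}^2/n\ge\psi_0^2$. The averaged bracket is thus at least
\[
I(p)\sum_{k\ge1}\norm{v^{(k)}}^2\ \ge\ \frac{I(p)}n\sum_kk\norm{v^{(k)}}^2 .
\]
The last sum is the mean degree of $v$ in the direction $\nu$. These mean degrees add up to $n$ over any orthonormal basis of $\C^m$, so their average over the sphere is $n/m$.
\end{proof}

We next need a Taylor formula whose error does not depend on $R$. We write $f'[x,y]$ for the divided difference of $f'$.

\begin{lemma}\label{lem_taylor}
Let $f\in C^2[0,1]$ with $f(0)=0$. There is an increasing function $\omega$ with $\omega(0+)=0$ and the following property. Let $T$ and $T+W$ be trace-class operators between $0$ and $1$, and let $(e_j)$ be an orthonormal eigenbasis of $T$ with eigenvalues $\lambda_j$. Then
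\[
\big|\tr\big[f(T+W)-f(T)-f'(T)W\big]-\mathcal H(W)\big|\le\omega(\norm W)\norm W_2^2,
\]
where $\mathcal H(W)=\frac12\sum_{i,j}f'[\lambda_i,\lambda_j]\,|\ip{We_i}{e_j}|^2$.
\end{lemma}

\begin{proof}
For a polynomial $f$, the form $\mathcal H(W)$ collects the terms with two factors $W$. The terms with more factors are $O(\norm W\norm W_2^2)$.

In general, $|\mathcal H(W)|\le\frac12\norm{f''}_\infty\norm W_2^2$. The trace obeys the same bound. Indeed, if $(e_k',\lambda_k')$ diagonalizes $T+W$, the trace equals
\[
\sum_{j,k}|\ip{e_j}{e_k'}|^2\big(f(\lambda_k')-f(\lambda_j)-f'(\lambda_j)(\lambda_k'-\lambda_j)\big),
\]
while $\norm W_2^2=\sum_{j,k}|\ip{e_j}{e_k'}|^2(\lambda_k'-\lambda_j)^2$. The lemma follows by polynomial approximation in $C^2$.
\end{proof}

\begin{prop}\label{prop_local}
Let $f\in C^2[0,1]$ be admissible, and put $b=\frac\kappa m\int I\,d\mu_f\in(0,\infty)$. There are $\eps_0,R_0>0$ such that
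\[
S_f(g,R)\ge S_f(g_0,R)+\tfrac14\,b\,\delta(g)^2R^{d-1}\qquad\text{whenever }\delta(g)\le\eps_0,\ R\ge R_0 .
\]
\end{prop}

\begin{proof}
Let $R\ge1$. Constants and functions $\omega$ below depend only on $f$ and $d$. Write $\sigma_0^2=\sigma^2(g_0,R)$, so that $\sigma_0^2\le CR^{d-1}$.

\emph{Step 1: expansion.} With $g$ as in \eqref{eq_decomp}, we have $T_g=T_0+W$, where
\[
W=a\eps M_v+\eps^2(T_v-T_0),\qquad M_v=C_v+C_v^*,\qquad C_v=T_{v,g_0}.
\]
Since $v\perp g_0$, we have $V_vV_v^*\le1-V_{g_0}V_{g_0}^*$. Hence $C_v^*C_v\le T_0-T_0^2$, and
\begin{equation}\label{eq_C}
\norm{C_v}_2\le\sigma_0 .
\end{equation}
Because $\tr T_v=\tr T_0$, we also have
\[
B(v):=2\tr\big[(1-T_0)T_v\big]=\sigma^2(v,R)+\sigma_0^2+\norm{T_v-T_0}_2^2 .
\]
It follows that $\norm W\le3\eps$, that $\norm{M_v}_2\le2B(v)^{1/2}$, and that $\norm{W-\eps M_v}_2\le3\eps^2B(v)^{1/2}$.

We apply Lemma \ref{lem_taylor} to $T_0$, with the Hermite basis. By \eqref{eq_degree}, $\tr[f'(T_0)M_v]=0$. Hence, with a new function $\omega$,
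\begin{equation}\label{eq_exp}
\big|S_f(g,R)-S_f(g_0,R)-\eps^2Q_R(v)\big|\le\eps^2\omega(\eps)B(v),
\end{equation}
where
\[
Q_R(v)=\tr\big[f'(T_0)(T_v-\norm v^2T_0)\big]+\mathcal H(M_v).
\]

\emph{Step 2: $Q_R$ controls $B$.} Write $f'(x)=f'(1)+(f'(0)-f'(1))(1-x)+r(x)$. Then $|r(x)|\le Cx(1-x)$, and $f'(0)-f'(1)>0$ by \eqref{eq_lower}. The operator $T_v-T_0$ has trace zero and norm at most one. Together with \eqref{eq_C}, this gives
\[
Q_R(v)=\tfrac12\big(f'(0)-f'(1)\big)B(v)+O(\sigma_0^2).
\]
Therefore
\begin{equation}\label{eq_B}
\sigma^2(v,R)\le B(v)\le C_1Q_R(v)+C_2R^{d-1}.
\end{equation}

\emph{Step 3: $Q_R$ is positive.} We claim that, for large $R$,
\begin{equation}\label{eq_Q}
Q_R(v)\ge\tfrac12bR^{d-1}\qquad\text{for all unit vectors }v\perp H_0\oplus H_1 .
\end{equation}
If $v=\sum_nv_n$ with $v_n\in H_n$, then \eqref{eq_degree} shows that $Q_R(v)=\sum_nQ_R(v_n)$. So, if the claim fails, there are $R_j\to\infty$ and unit vectors $v_j\in H_{n_j}$, $n_j\ge2$, with $R_j^{1-d}Q_{R_j}(v_j)\to q\le b/2$. By \eqref{eq_B}, $q$ is finite.

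Each $v_j$ is even or odd. By \eqref{eq_B} and Lemma \ref{lem_comp}, we may assume that $v_j\to v$. The degrees are then eventually constant, so $v\in H_n$ for some $n\ge2$. Fix $\eps$ and let $g=ag_0+\eps v$. We apply \eqref{eq_exp}, \eqref{eq_B} and Lemma \ref{lem_lsc} to the windows $ag_0+\eps v_j$. With \eqref{eq_ginibre} and \eqref{eq_coef}, the result is
\[
q+\omega(\eps)(C_1q+C_2)\ \ge\ \kappa\,\frac{\Gamma_f(g)-\Gamma_f(g_0)}{\eps^2}\ \ge\ \kappa\int\frac{L_g-I}{\eps^2}\,d\mu_f .
\]
The integrand is nonnegative by Theorem \ref{th_up}. As $\eps\to0$, Fatou's lemma and Lemma \ref{lem_second} give $q\ge b$. This contradiction proves \eqref{eq_Q}.

Finally, \eqref{eq_exp} and \eqref{eq_B} give
\[
S_f(g,R)-S_f(g_0,R)\ge\eps^2\big[(1-C_1\omega(\eps))Q_R(v)-C_2\omega(\eps)R^{d-1}\big].
\]
For small $\eps$, the proposition follows from \eqref{eq_Q}.
\end{proof}

\subsection{The eigenvalues near zero and one}

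The von Neumann function $s_1$ is singular at both endpoints, so Proposition \ref{prop_local} does not apply to it. The next lemma controls the singular part.

\begin{lemma}\label{lem_tail}
Let $0<\eta<\frac14$ and $K>0$. Let $\chi\in C[0,1]\cap C^2(0,1]$ be nondecreasing, concave and constant on $[\eta,1]$, with
\[
\chi(0)=0,\qquad\chi'(x)\le K\log(1/x),\qquad\chi'(x)+2x\chi''(x)\ge-\eta .
\]
Put $\tilde\chi(x)=\chi(x)+\chi(1-x)-\chi(1)$. If $R\ge1$ and $\delta(g)^2\le\frac12$, then
\[
S_{\tilde\chi}(g,R)\ge S_{\tilde\chi}(g_0,R)-C\eta^{1/4}\delta(g)^2R^{d-1},
\]
where $C$ depends only on $K$ and $d$.
\end{lemma}

\begin{proof}
Let $g$ be as in \eqref{eq_decomp}. Let $(e_j)$ be the Hermite basis and $\lambda_j\in(0,1)$ the corresponding eigenvalues of $T_0$. In the polar decomposition $1_{D_R}V_{g_0}=UT_0^{1/2}$, the operator $U$ is an isometry and $UU^*\le1_{D_R}$. Put $\Xi=V_v^*U$ and
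\[
G=V_g^*U=aT_0^{1/2}+\eps\,\Xi .
\]
Then $GG^*\le T_g$. Also $\Xi T_0^{1/2}=C_v$, so $\Xi$ has zero diagonal by \eqref{eq_degree}.

\emph{Step 1: $\norm\Xi_2^2\le CR^{d-1}$.} Let $r_n$ be the mode of the variable $\mathsf r_n$ in \eqref{eq_eig}. The numbers $\Prob(\mathsf r_n\le r_n)$ lie in $(0,1)$ and tend to $\frac12$, so they lie in $[c,1-c]$ for some $c>0$. Let $P$ be the projection onto the sum of the $H_n$ with $r_n\le R$. On its range $T_0\ge c$. Hence $\norm{\Xi P}_2^2\le\sigma^2(g_0,R)/c$ by \eqref{eq_C}.

For the other part, put $\rho(z)=\big||z|-R\big|$. Then
\[
\norm{\Xi(1-P)}_2\le\norm{V_v^*e^{-\rho/2}}_2\,\norm{e^{\rho/2}U(1-P)},\qquad\norm{V_v^*e^{-\rho/2}}_2^2=\int e^{-\rho}\le CR^{d-1}.
\]
The functions $e^{\rho/2}Ue_j$ are mutually orthogonal, since $\rho$ is radial. For $e_j\in H_n$, the squared norm of $e^{\rho/2}Ue_j$ is $\E[e^{R-\mathsf r_n}\mid\mathsf r_n\le R]$. The logarithm of the density of $\mathsf r_n$ has second derivative at most $-2\pi$. So, when $r_n>R$, the conditional density of $s=R-\mathsf r_n$ is $e^{-\pi s^2}$ times a nonincreasing function of $s\ge0$. The expectation is therefore at most $2\int_0^\infty e^{s-\pi s^2}ds$. This completes Step 1.

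\emph{Step 2: the eigenvalues near zero.} By hypothesis, $s\mapsto\chi(s^2)+\eta s^2$ is increasing and convex on $[0,1]$. Let $P_N$ be the projection onto the first $N$ basis vectors, and let $t_j$ be the singular values of the matrix $P_NGP_N$. They weakly majorize its diagonal entries $a\lambda_j^{1/2}$ \cite{Bh}. Moreover, $\sum t_j^2\le a^2\sum_{j\le N}\lambda_j+\eps^2\norm\Xi_2^2$. Since $\chi$ is nondecreasing and $P_NGP_NG^*P_N\le P_NT_gP_N$, we conclude that
\begin{equation}\label{eq_fan}
\tr\chi(P_NT_gP_N)\ \ge\ \sum_{j\le N}\chi(t_j^2)\ \ge\ \sum_{j\le N}\chi(a^2\lambda_j)-\eta\,\eps^2\norm\Xi_2^2 .
\end{equation}
By concavity, and because $\chi'(\lambda/2)=0$ for $\lambda\ge2\eta$,
\[
\chi(\lambda)-\chi(a^2\lambda)\le\eps^2\lambda\,\chi'(\lambda/2)\le C\eps^2\eta^{1/4}\sqrt{\lambda(1-\lambda)} .
\]
By \eqref{eq_ginibre}, $\sum_j\sqrt{\lambda_j(1-\lambda_j)}\le CR^{d-1}$. As $N\to\infty$, the ordered eigenvalues of $P_NT_gP_N$ increase to those of $T_g$. Hence
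\[
\tr\chi(T_g)\ge\tr\chi(T_0)-C\eta^{1/4}\eps^2R^{d-1}.
\]

\emph{Step 3: the eigenvalues near one.} We repeat the argument with the complement of $D_R$. This replaces $T_g$, $T_0$ and $C_v$ by $1-T_g$, $1-T_0$ and $-C_v$. In Step 1 it exchanges $P$ with $1-P$, and $s$ becomes $\mathsf r_n-R$. In \eqref{eq_fan} we subtract $N\chi(1)$ from each side before letting $N\to\infty$. Only eigenvalues of $P_NT_gP_N$ and of $T_0$ above $\frac12$ then contribute, and their number is bounded. This gives the same estimate for the function $\chi(1-x)-\chi(1)$. Adding the two estimates proves the lemma.
\end{proof}

\subsection{Exact minimality}

We can now prove the main result. The case $f=s_1$ is inequality \eqref{eq_intro}.

\begin{theorem}\label{th_main}
Let $f=s_\alpha$ with $1\le\alpha<\infty$, or let $f$ be any admissible function in $C^2[0,1]$. There are $c,R_0>0$, depending only on $f$ and $d$, such that
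\[
S_f(g,R)\ \ge\ S_f(g_0,R)+c\,\delta(g)^2R^{d-1}
\]
for all $R\ge R_0$ and all $g\in L^2(\R^m)$ of norm one. In particular, for $R\ge R_0$ the minimizers of $S_f(\cdot,R)$ are exactly the windows $e^{i\theta}\pi(z)g_0$.
\end{theorem}

\begin{proof}
By Theorem \ref{th_leading}, it is enough to treat the windows with $\delta(g)\le\eps_0$, for some $\eps_0>0$. For $f\in C^2[0,1]$ this is Proposition \ref{prop_local}. By Lemma \ref{lem_renyi}, this covers $s_\alpha$ for $2\le\alpha<\infty$.

Let $f=s_\alpha$ with $1\le\alpha<2$. Then $f$ is concave, $f(x)=f(1-x)$, and $x|f''(x)|\le K$ on $(0,\frac12]$. Given $\eta\in(0,\frac14)$, take a continuous $\vartheta:[0,1]\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\eta,1]$. Define $\chi$ by
\[
\chi(0)=0,\qquad\chi'(x)=\int_x^1\vartheta\,|f''| .
\]
The hypotheses of Lemma \ref{lem_tail} hold provided that $2x\vartheta|f''|\le\chi'+\eta$. We arrange this as follows. If $\alpha>1$, then $x|f''(x)|\to0$ as $x\to0$, and it suffices to give $\vartheta$ a small support. If $\alpha=1$, then $x|f''(x)|=1/(1-x)\le2$ on $(0,\frac12]$, and $f''$ is not integrable at $0$. So we can keep $\vartheta\le\eta/4$ on an interval $[x_1,1]$ and still have $\chi'(x_1)\ge4$. The inequality then holds on both sides of $x_1$.

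The function $\tilde f=f-\tilde\chi$ vanishes at $0$ and $1$, and
\[
\tilde f''(x)=\big(1-\vartheta(x)-\vartheta(1-x)\big)f''(x).
\]
Hence $\tilde f$ is concave and belongs to $C^2[0,1]$. Its constant $b$ in Proposition \ref{prop_local} is at least $b_0=\frac\kappa m\int_{1/4}^{3/4}I|f''|>0$, which does not depend on $\eta$. We fix $\eta$ so that $C\eta^{1/4}\le b_0/8$ in Lemma \ref{lem_tail}. Adding that lemma to Proposition \ref{prop_local} for $\tilde f$ gives
\[
S_f(g,R)\ge S_f(g_0,R)+\tfrac18b_0\,\delta(g)^2R^{d-1}
\]
for small $\delta(g)$ and large $R$.
\end{proof}

\begin{remark}
For $f(x)=x(1-x)$, the Gaussian is a minimizer for every radius. This follows from \eqref{eq_var} and \cite[Theorem 1.1]{GN}, since $|D_R\setminus(D_R+z)|$ increases with $|z|$. That argument relies on $S_f$ being a linear functional of $|V_gg|^2$, which is special to the variance.
\end{remark}

\section{Charge fluctuations, eigenvalue sums and higher Landau levels}\label{sec_app}

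\subsection{Charge fluctuations}

\begin{coro}
\emph{(i)} For each $\beta\ne0$ there is $R_0$ such that
\[
\E\,e^{\beta\mathcal X_g(D_R)}\ge\E\,e^{\beta\mathcal X_{g_0}(D_R)}
\]
for all $R\ge R_0$ and all windows $g$, with equality only if $\delta(g)=0$.

\emph{(ii)} Let $g$ be a Schwartz window. Then $R^{1-d}(\mathcal X_g(D_R)-|D_R|)$ satisfies a large deviation principle with speed $R^{d-1}$ and rate function
\[
\mathcal J_g(y)=\sup_\beta\big\{\beta y-\kappa\Gamma_{\ell_\beta}(g)\big\}.
\]
If $\delta(g)>0$, then $\mathcal J_g(y)<\mathcal J_{g_0}(y)$ for every $y\ne0$.
\end{coro}

\begin{proof}
Part (i) is Theorem \ref{th_main} combined with \eqref{eq_cgf}.

For (ii), Theorem \ref{th_old} shows that the scaled cumulant generating functions converge to $\Lambda_g(\beta)=\kappa\Gamma_{\ell_\beta}(g)$. Locally in $\beta$ we have $|\partial_\beta\ell_\beta(x)|\le Cx(1-x)$. So $\Lambda_g$ is finite and differentiable, and the G\"artner--Ellis theorem \cite{DZ} applies.

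By Fatou's lemma, $\Lambda_{g_0}(\beta)/|\beta|\to\infty$ as $|\beta|\to\infty$. Since $\Lambda_g\ge\Lambda_{g_0}$, the supremum defining $\mathcal J_g(y)$ is attained. For $y\ne0$ it is attained at some $\beta\ne0$, because $\Lambda_g'(0)=0$. At that point $\Lambda_g(\beta)>\Lambda_{g_0}(\beta)$, by Theorem \ref{th_coef}.
\end{proof}

For the Ginibre ensemble and the pure Landau levels, precise deviation estimates are known \cite{FL}. The corollary says that, among Schwartz windows, a charge imbalance of surface order is exponentially least likely for the Gaussian.

\subsection{Sums of eigenvalues}

Let $\Sigma_n(g,R)$ be the sum of the $n$ largest eigenvalues of $T_g$. This is the largest total energy that the spectrograms of $n$ orthonormal signals can place in $D_R$.

\begin{coro}
As $R\to\infty$, we have $\Sigma_n(g,R)\le\Sigma_n(g_0,R)+o(R^{d-1})$, uniformly in $n$ and in the window $g$.
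\end{coro}

\begin{proof}
Let $f_p(x)=\min(x,p)-px$, which is admissible for $0<p<1$. Then
\[
\Sigma_n(g,R)=\min_{0\le p\le1}\big\{np+\tr(T_g-p)_+\big\}=\min_{0\le p\le1}\big\{np+(1-p)|D_R|-S_{f_p}(g,R)\big\}.
\]
Both $R^{1-d}\inf_gS_{f_p}(g,R)$ and $R^{1-d}S_{f_p}(g_0,R)$ are concave in $p$. By Theorem \ref{th_leading}, they converge pointwise on $[0,1]$ to the continuous function $\kappa I(p)$. By concavity, the convergence is uniform.
\end{proof}

\subsection{Higher Landau levels}

Let $m=1$ and let $h_r$ be the Hermite function of order $r$. Then $\mathcal X_{h_r}$ is the pure polyanalytic ensemble of the $r$-th Landau level \cite{APRT}. Its area law $S_f(h_r,R)\sim\kappa\Gamma_f(h_r)R$ was proved in \cite{LSS}, and the coefficient of the variance was computed in \cite{Sh}. The profiles order all these coefficients at once.

\begin{coro}
Let $f$ be concave and admissible, for instance $f=s_\alpha$ with $0<\alpha\le2$. Then $\Gamma_f(h_r)$ is strictly increasing in $r$.
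\end{coro}

\begin{proof}
For the window $h_r$, every $X_\nu$ has density $\psi_r^2$. Hence $L_{h_r}(p)=\min_c(E_r(c)+pc)$ for $0<p<1$. By \eqref{eq_Ek}, this is strictly increasing in $r$. It remains to note that $\Gamma_f(h_r)=\int L_{h_r}\,d(-f'')$, which is finite by \eqref{eq_holder}.
\end{proof}

\begin{remark}
Oldfield's theorem also covers the dilates of a bounded $C^2$ domain $\Omega$, with $d\nu$ replaced by the distribution of the normal to $\partial\Omega$. For Schwartz windows, the inequalities in Theorems \ref{th_up} and \ref{th_coef} used only the invariance of $d\nu$ under $\nu\mapsto e^{i\theta}\nu$. So $g_0$ has the smallest area-law coefficient among Schwartz windows whenever $e^{i\theta}\Omega=\Omega$ for all $\theta$.

Some symmetry is necessary. In the plane, suppose that the distribution of the normal has a nonzero Fourier coefficient of order $n\ge2$. The linear term in the proof of Lemma \ref{lem_second} then survives the average. It is negative for suitable $v\in H_n$ and $p$, so $g_0$ is not optimal for $f_p$.
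\end{remark}

\section{Conclusions}\label{sec_con}

We showed that, in every sufficiently large ball, the lowest Landau level is the unique least entangled Weyl--Heisenberg ensemble. This holds for the von Neumann entropy and for each R\'enyi entropy of finite order $\alpha\ge1$. The same ensemble minimizes each exponential moment of the number of points, again for large radii. To leading order, it minimizes all R\'enyi entropies, and its spectrum majorizes that of every other window.

The reason is the inequality $-L_g''\ge1/L_g$, which puts a sharp limit on directional hyperuniformity in this family. An anisotropic window can reduce the fluctuations in some directions, but the average over all directions then strictly increases.

The radius $R_0$ comes from a compactness argument and is not explicit. We do not know whether Theorem \ref{th_main} has a version for all radii. The natural stronger statement, which we leave open, is that $\Sigma_n(g,R)\le\Sigma_n(g_0,R)$ for all $n$, $R$ and $g$.

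\end{document}
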